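\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Greedy steps as consecutive projections]{Greedy steps as consecutive projections, and a converse to the Amemiya--Ando theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare two iterations in Hilbert space: greedy steps with respect to $K$ dictionaries, and projections onto $K$ closed convex sets containing the origin. If no index is used twice in a row, every orbit of either kind is eventually followed, within any prescribed distance, by an orbit of the other kind with the same sequence of indices. Hence the same index sequences guarantee weak convergence of both algorithms. If repetitions are allowed, one more set is enough to imitate the greedy steps.

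For three sets meeting only at the origin, and for two dictionaries whose union lies in no half-space, we describe all possible paths. A curve on the unit sphere is asymptotically traced by an orbit if and only if it tends weakly to zero. Every such curve is already traced with three subspaces, and with two symmetric dictionaries.
\end{abstract}

\maketitle

\section*{Introduction}

All Hilbert spaces below are real. We write $\langle\,\cdot\,,\cdot\,\rangle$ for the scalar product, $|\cdot|$ for the norm, $S(H)$ for the unit sphere of $H$, and $P_A$ for the nearest point projection onto a closed convex set $A$. We identify $H$ with the first summand of any direct sum $H\oplus H'$.

An \emph{order} is a sequence $i(n)\in\{1,\dots,K\}$ that takes each value infinitely often. It is \emph{without repetitions} if $i(n)\ne i(n+1)$ for all $n$. An order drives two algorithms. Closed convex sets $A_1,\dots,A_K\subset H$ with a common point generate the \emph{consecutive projections}
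\begin{equation}\label{pr}
x_n=P_{A_{i(n)}}x_{n-1}.
\end{equation}
A set $D\subset S(H)$ is called here a \emph{dictionary} if the supremum
$$
\varphi_D(x)=\sup\{\langle x,g\rangle: g\in D\cup\{0\}\}
$$
is attained for every $x\in H$. Dictionaries $D_1,\dots,D_K$, with $\varphi_j=\varphi_{D_j}$, generate the \emph{greedy residuals}
\begin{equation}\label{gr}
x_n=x_{n-1}-\varphi_{i(n)}(x_{n-1})\,g_n,
\end{equation}
where $g_n\in D_{i(n)}\cup\{0\}$ is any element at which $\varphi_{i(n)}(x_{n-1})$ is attained. The family of dictionaries is \emph{complete} if its union lies in no half-space, that is, if $0$ is the only common zero of the $\varphi_j$. Repeating a projection changes nothing, whereas repeating a greedy step may move the point again.

For subspaces with trivial intersection, (\ref{pr}) tends weakly to zero by the theorem of Amemiya and Ando \cite{AA}. The convergence is in norm for two subspaces \cite{N}, but need not be for three or more \cite{P1}, \cite{P2}, \cite{KM}, \cite{KP}. The divergent orbit of \cite{KP} stays near the quarter circles that join consecutive terms of an orthonormal sequence. For convex sets with intersection $\{0\}$, norm convergence can fail when $K=2$ \cite{H}, and (\ref{pr}) tends weakly to zero when $K\le3$ \cite{DR}. For one complete dictionary, (\ref{gr}) tends to zero in norm if the dictionary is symmetric \cite{J}, and in general only weakly \cite{B20}, \cite{B21}.

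Borodin and Kopeck\'a \cite{BK22} studied the two algorithms side by side, in orders without repetitions. Their Problem~1 asks whether (\ref{pr}) tends weakly to zero whenever $\bigcap A_j=\{0\}$, and their Problem~2 asks the same about (\ref{gr}) for complete families. By parallel arguments they obtained identical theorems on the weak partial limits of the two sequences, and they proved weak convergence in matching cases. This suggests

\begin{problem}
Is the agreement accidental, or can greedy steps with respect to $K$ dictionaries always be imitated by projections onto $K$ convex sets, taken in the same order?
\end{problem}

Projections onto cones are greedy steps, as noted in \cite{BK22}. The known translation in the opposite direction views greedy steps as remotest projections onto hyperplanes or half-spaces \cite{BK20}, \cite{BK23}, \cite{ST}. It uses one set for each element of a dictionary, in an order that depends on the orbit. It therefore does not connect (\ref{gr}) with finite families of sets.

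We show that the imitation is always possible. The sets to use are the epigraphs of the functions $\varphi_j$, and the error is controlled by the decrease of the norm (Theorems~\ref{t1} and~\ref{t2}). Consequently, for each single order, Problem~2 of \cite{BK22} is equivalent to their Problem~1 for cones. Their Problem~1 in full is equivalent to weak convergence of (\ref{gr}) for all families of dictionaries, complete or not. We do not decide these problems here.

The epigraphs are not subspaces even when the dictionaries are symmetric, so the symmetric case needs a different argument. We prove that three subspaces, and also two symmetric dictionaries, can trace any weakly null curve on the sphere with an error tending to zero (Theorem~\ref{t4}). Thus the theorem of Amemiya and Ando, and its greedy analogue in \cite{BK22}, give the only restriction on the limiting path of an orbit.

\section{A greedy step and a projection onto an epigraph}

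Let $D$ be a dictionary. The function $\varphi=\varphi_D$ is nonnegative, sublinear and $1$-Lipschitz, so its epigraph $\{(u,t):t\ge\varphi(u)\}$ is a closed convex cone in $H\oplus\RR$. The projection of $(y,0)$ onto this cone has the form $(My,\varphi(My))$, and this defines a mapping $M:H\to H$. It is the proximal mapping of $\varphi^2/2$. The cone in Hundal's example \cite{H} is also the epigraph of a sublinear function; see the discussion in \cite{BK23}.

By the variational characterization of projections, $u=My$ if and only if
\begin{equation}\label{var}
\langle y-u,z-u\rangle\le\varphi(u)\bigl(\varphi(z)-\varphi(u)\bigr)\qquad\text{for all }z\in H.
\end{equation}
In particular, $M$ is \emph{surjective}: if $\varphi(u)$ is attained at $g$, then $y=u+\varphi(u)g$ satisfies (\ref{var}).

Given dictionaries $D_1,\dots,D_K$, $K\ge1$, and an order, possibly with repetitions, we denote the corresponding mappings by $M_j$ and consider the sequence
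\begin{equation}\label{prox}
y_n=M_{i(n)}y_{n-1}.
\end{equation}
The sequences (\ref{gr}) and (\ref{prox}) are an explicit and an implicit subgradient scheme for the same functions. The idea of transferring asymptotic behaviour between two schemes by restarting one from a late point of the other is classical; see Passty \cite{Pa} and G\"uler \cite{G}. In our situation the comparison takes the following form.

\begin{theorem}\label{t1}
Let $\{x_n\}$ satisfy (\ref{gr}) and $\{y_n\}$ satisfy (\ref{prox}) for $n>N$, and let $x_N=y_N$. Then
$$
|x_n-y_n|^2\le |x_N|^2-\max\{|x_n|^2,|y_n|^2\}\qquad\text{for all }n\ge N.
$$
\end{theorem}

\begin{proof}
Fix $n>N$ and put $\varphi=\varphi_{i(n)}$, $a=\varphi(x_{n-1})$, $h=\varphi(y_n)$. For any $z\in H$, inequality (\ref{var}) gives
\begin{equation}\label{ystep}
\begin{split}
|y_n-z|^2&=|y_{n-1}-z|^2-|y_{n-1}-y_n|^2+2\langle y_{n-1}-y_n,z-y_n\rangle\\
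&\le |y_{n-1}-z|^2+2h(\varphi(z)-h).
\end{split}
\end{equation}
For the greedy step we have
\begin{equation}\label{xstep}
|x_n-z|^2=|x_{n-1}-z|^2-a^2+2a\langle g_n,z\rangle .
\end{equation}
With $z=0$ these relations become
\begin{equation}\label{energy}
2h^2\le|y_{n-1}|^2-|y_n|^2,\qquad a^2=|x_{n-1}|^2-|x_n|^2.
\end{equation}
Now use (\ref{xstep}) with $z=y_n$, noting that $\langle g_n,y_n\rangle\le h$, and then (\ref{ystep}) with $z=x_{n-1}$:
$$
|x_n-y_n|^2-|x_{n-1}-y_{n-1}|^2\le 4ah-a^2-2h^2.
$$
The right-hand side equals both $a^2-2(a-h)^2$ and $2h^2-(a-2h)^2$, so it is at most $\min\{a^2,2h^2\}$. It remains to apply (\ref{energy}) and sum over $n$.
\end{proof}

We call $\{z_n\}$ an \emph{$\eps$-shadow} of a bounded sequence $\{x_n\}$ if
$$
\limsup_{n\to\infty}|x_n-z_n|\le\eps.
$$
The sets of weak partial limits of the two sequences are then at Hausdorff distance at most $\eps$. If $\{x_n\}$ has a weakly convergent $\eps$-shadow for every $\eps>0$, then it is weakly Cauchy, and hence converges weakly. The same holds for convergence in norm. Equivalently, all sufficiently close shadows of a divergent sequence diverge in the same sense.

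\begin{corollary}\label{c11}
Fix the dictionaries, the order and $\eps>0$. Every sequence (\ref{gr}), started at any time, has an $\eps$-shadow of the form (\ref{prox}) started at time $0$. Every sequence (\ref{prox}) has an $\eps$-shadow of the form (\ref{gr}) started at some time $N$.
\end{corollary}

\begin{proof}
Given $\{x_n\}$, take $N$ with $|x_N|^2-\lim|x_n|^2\le\eps^2$. The mappings $M_j$ are surjective, so there is $y_0$ for which $y_N=x_N$, and Theorem~\ref{t1} applies. Given $\{y_n\}$, take $N$ with $|y_N|^2-\lim|y_n|^2\le\eps^2$ and start the greedy steps from $x_N=y_N$.
\end{proof}

Proximal sequences of a single convex function are known to be self-contracted \cite{DDDL}. Theorem~\ref{t1} passes this property on to the pure greedy algorithm, up to a small error.

\begin{corollary}\label{c12}
If $K=1$ and $k\le l\le m$, then the residuals (\ref{gr}) satisfy
$$
|x_l-x_m|\le|x_k-x_m|+3\bigl(|x_k|^2-|x_m|^2\bigr)^{1/2}.
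$$
\end{corollary}

\begin{proof}
Start (\ref{prox}) from $y_k=x_k$. Inequality (\ref{var}) with $z=y$ shows that $\varphi(y_n)$ is nonincreasing. So (\ref{ystep}) with $z=y_m$ gives $|y_n-y_m|\le|y_{n-1}-y_m|$ for $k<n\le m$, and hence $|y_l-y_m|\le|x_k-y_m|$. By Theorem~\ref{t1}, both $|x_l-y_l|^2$ and $|x_m-y_m|^2$ are at most $|x_k|^2-|x_m|^2$.
\end{proof}

\section{Equivalence of the convergence problems}

Let $A$ be a closed convex cone and $A^*=\{v:\langle v,a\rangle\le0\text{ for all }a\in A\}$ its polar. Moreau's theorem \cite{M} says that $x=P_Ax+P_{A^*}x$ is the unique decomposition of $x$ into orthogonal summands from $A$ and $A^*$. It has the following consequences, cf.\ \cite[Section~2]{BK22}.
\begin{itemize}
\item[(M1)] The set $D=A^*\cap S(H)$ is a dictionary, $\varphi_D=\dist(\cdot,A)$, and its greedy step is $P_A$.
\item[(M2)] For two closed convex cones $A,B$, the set $(A^*\cup B^*)\cap S(H)$ is a dictionary, and its greedy step projects onto the farther of $A$ and $B$. So this step equals $P_B$ on $A$ and $P_A$ on $B$.
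\end{itemize}
A family of dictionaries obtained in this way is complete exactly when the cones involved meet only at $0$.

\begin{theorem}\label{t2}
Let $\eps>0$.
\begin{itemize}
\item[(a)] To dictionaries $D_1,\dots,D_K$ in $H$, $K\ge2$, one can assign $K$ closed convex cones in $H\oplus\RR^K$ with the following property. Every sequence of greedy residuals in an order without repetitions, started at any time, has an $\eps$-shadow formed by consecutive projections onto these cones in the same order, started at time $0$.
\item[(b)] To dictionaries $D_1,\dots,D_K$ in $H$, $K\ge1$, one can assign closed convex cones $C_0=H,C_1,\dots,C_K$ in $H\oplus\RR$ with the following property. Every sequence of greedy residuals in any order has an $\eps$-shadow $\{z_{2n}\}$, where $\{z_n\}$ is a sequence of consecutive projections in the order $i(1),0,i(2),0,\dots$
\item[(c)] Every sequence of consecutive projections onto $K$ closed convex sets containing $0$ has an $\eps$-shadow formed by greedy residuals with respect to $K$ dictionaries in $H\oplus\RR$, in the same order, started at some time $N$.
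\end{itemize}
The cones in (a) and (b) do not depend on $\eps$, and they meet only at $0$ if and only if the family of dictionaries is complete.
\end{theorem}

\begin{proof}
In (a) and (b), let $\{y_n\}$ be the shadow from Corollary~\ref{c11} and put $h_n=\varphi_{i(n)}(y_n)$. Then $h_n\to0$ by (\ref{energy}).

(a) Let $e_1,\dots,e_K$ be the standard basis of $\RR^K$, and let
$$
C_j=\{(u,te_j):u\in H,\ t\ge\varphi_j(u)\}.
$$
To project onto $C_j$ we may first project onto the subspace $H\oplus\RR e_j$ that contains it. Hence
$$
P_{C_j}(y,te_l)=(M_jy,\varphi_j(M_jy)e_j)\qquad\text{for }l\ne j.
$$
As the order has no repetitions, the consecutive projections of $(y_0,0)$ are the points $(y_n,h_ne_{i(n)})$. They form the required shadow.

(b) For $j\ge1$ let $C_j$ be the epigraph of $\varphi_j$. Starting from $z_0=(y_0,0)$ we get $z_{2n-1}=(y_n,h_n)$ and $z_{2n}=(y_n,0)$.

In both cases the intersection of the cones is the set of common zeros of $\varphi_1,\dots,\varphi_K$.

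(c) Let $\{x_n\}$ satisfy (\ref{pr}). Put $v_n=x_{n-1}-x_n$ and $b_n=\langle v_n,x_n\rangle$. Then $\langle v_n,a\rangle\le b_n$ for all $a\in A_{i(n)}$, and $a=0$ gives $b_n\ge0$. Since $|x_{n-1}|^2-|x_n|^2=|v_n|^2+2b_n$, the series $\sum b_n$ converges. Let $\eta=\eps/2$ and choose $N$ with $\sum_{n>N}b_n\le\eta^2$.

Let $C_j$ be the closed cone generated by $A_j\times\{\eta\}$. The vector $(v_n,-b_n/\eta)$ lies in $C_{i(n)}^*$ and is orthogonal to $(x_n,\eta)\in C_{i(n)}$. Therefore
$$
P_{C_{i(n)}}(x_{n-1},\eta-b_n/\eta)=(x_n,\eta).
$$
Put $z_N=(x_N,\eta)$ and $z_n=P_{C_{i(n)}}z_{n-1}$ for $n>N$. Projections are $1$-Lipschitz, so
$$
|z_n-(x_n,\eta)|\le|z_{n-1}-(x_{n-1},\eta)|+b_n/\eta .
$$
Thus $|z_n-x_n|\le2\eta=\eps$ for all $n\ge N$. By (M1), the $z_n$ are greedy residuals.
\end{proof}

It was observed in \cite{BK22} that Hundal's example yields a divergent greedy algorithm. Part (b) with $K=1$ gives the converse. Any norm divergent greedy algorithm, such as that of \cite{B21}, yields a hyperplane and a cone with norm divergent alternating projections.

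If (\ref{pr}) converges weakly, its limit lies in every $A_j$. If (\ref{gr}) converges weakly, its limit is a zero of every $\varphi_j$, by (\ref{energy}) and the weak lower semicontinuity of $\varphi_j$. So in Problems~1 and~2 of \cite{BK22} only the existence of the limit is in question. These problems are the statements (i) and (v) below.

\begin{corollary}\label{c21}
Fix $K\ge2$ and an order without repetitions. The following statements, each understood for all Hilbert spaces and all starting elements, are equivalent:
\begin{itemize}
\item[(i)] (\ref{pr}) converges weakly for all closed convex sets with $\bigcap A_j=\{0\}$;
\item[(ii)] (\ref{pr}) converges weakly for all closed convex sets with a common point;
\item[(iii)] (\ref{gr}) converges weakly for all families of dictionaries.
\end{itemize}
The following two statements are equivalent as well:
\begin{itemize}
\item[(iv)] (\ref{pr}) converges weakly for all closed convex cones with $\bigcap A_j=\{0\}$;
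\item[(v)] (\ref{gr}) converges weakly for all complete families of dictionaries.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{t2}(a) gives (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(v), and (M1) gives (v)$\Rightarrow$(iv).

(iii)$\Rightarrow$(i). Suppose that (\ref{pr}) diverges weakly. By Theorem~\ref{t2}(c), so does a sequence of greedy residuals started at some time $N$. By Theorem~\ref{t2}(a), so does a sequence of projections onto cones started at time $0$. In view of (M1), this contradicts (iii).

(i)$\Rightarrow$(ii). Let $\{x_n\}$ satisfy (\ref{pr}) and put $C=\bigcap A_j$. The distance from $x_n$ to each point of $C$ is nonincreasing, and this implies that $P_Cx_n$ converges in norm \cite[Proposition~5.7]{BC}. After a translation its limit is $0$. From $\langle x_n-P_Cx_n,c-P_Cx_n\rangle\le0$ we then obtain
\begin{equation}\label{polar}
\limsup_{n\to\infty}\langle x_n,c\rangle\le0\qquad\text{for all }c\in C.
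\end{equation}
Given $\eps>0$, let $\beta_n=2^{-n}\eps$ and $u_n=(x_n,\beta_ne_{i(n)})\in H\oplus\RR^K$. Let $B_j$ be the closed convex hull of $0$ and the points $u_n$ with $i(n)=j$.

Since $B_j\subset A_j\times\RR e_j$, a common point of these sets has the form $(c,0)$ with $c\in C$. For any $\delta>0$, (\ref{polar}) provides $\lambda>0$ such that $\langle x_n,c\rangle-\lambda\beta_n\le\delta$ for all $n\ge1$. So the scalar product with $(c,-\lambda e_1)$ is at most $\delta$ on $B_1$, and hence $|c|^2\le\delta$. Thus $\bigcap B_j=\{0\}$.

Let $j=i(n)$ and $q=P_{B_j}x_{n-1}$. The point $x_n$ is the projection of $x_{n-1}$ onto the set $A_j\times\RR^K$, which contains $q$. Therefore
\begin{align*}
|q-x_n|^2&\le|q-x_{n-1}|^2-|x_n-x_{n-1}|^2\\
&\le|u_n-x_{n-1}|^2-|x_n-x_{n-1}|^2=\beta_n^2 .
\end{align*}
It follows that the consecutive projections of $x_0$ onto the sets $B_j$ stay within $\sum\beta_n=\eps$ of $x_n$. They converge weakly by (i). As $\eps$ is arbitrary, $\{x_n\}$ converges weakly too.
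\end{proof}

\begin{remark}
The family of dictionaries in Theorem~\ref{t2}(c) is not complete, since all the cones used there contain $(0,\eta)$. For this reason our argument does not show that (iv) implies (i).
\end{remark}

Greedy steps with repetitions also have an exact counterpart among projections.

\begin{corollary}\label{c22}
For each $K\ge1$ the following statements are equivalent:
\begin{itemize}
\item[(i)] (\ref{gr}) tends weakly to zero for all complete families of $K$ dictionaries and all orders, repetitions included;
\item[(ii)] (\ref{pr}) tends weakly to zero for all closed convex cones $A_0,\dots,A_K$ meeting only at $0$ and all orders of the form $i(1),0,i(2),0,\dots$ with $i(n)\in\{1,\dots,K\}$.
\end{itemize}
In particular, (i) holds for $K\le2$.
\end{corollary}

\begin{proof}
Theorem~\ref{t2}(b) gives (ii)$\Rightarrow$(i). For the converse put $D_j=(A_j^*\cup A_0^*)\cap S(H)$. By (M2), the product $P_{A_0}P_{A_j}$ acts on $A_0$ as two greedy steps with respect to $D_j$. So the sequence in (ii) consists of greedy residuals from $x_2$ on. For $K\le2$, statement (ii) concerns at most three sets and holds by \cite{DR}; see also \cite[Corollary~1.1]{BK22}.
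\end{proof}

\section{Curves traced with three subspaces and with two dictionaries}

By a \emph{curve} we mean a norm continuous mapping $\gamma:[0,\infty)\to S(H)$. A sequence $\{x_n\}$ \emph{traces} $\gamma$ if there are times $t_0\le t_1\le\dots$ tending to infinity such that
$$
\max_{t\in[t_n,t_{n+1}]}|x_n-\gamma(t)|\to0 .
$$
In (\ref{gr}), and in (\ref{pr}) for sets containing $0$, the norms decrease and the steps tend to zero. So an orbit either tends to zero in norm or, after rescaling, traces a curve. We determine which curves occur.

First we make three projections imitate infinitely many. Products of the form used below, and the use of widely separated rates, come from Paszkiewicz \cite{P1}, \cite{P2}; see also \cite{KM}, \cite{KP}. The example in \cite{KP} is glued from blocks in which neighbours share only a line. Consecutive parts of a general curve can overlap in an arbitrary way, and we handle this by arranging two sets of parameters along two different enumerations of the positive integers.

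\begin{theorem}\label{t3}
Let $\Gamma_1,\Gamma_2,\dots$ be orthogonal projections in a separable Hilbert space $Z$. Assume that for each $l$ we have $\Gamma_l\le\Gamma_k$ for all sufficiently large $k$. Let $\eps_k\in(0,1)$. Then there are a separable Hilbert space containing $Z$, closed subspaces $X\supset Z$ and $Y$ of it, and positive integers $s_k,r_k$ such that $Y\cap Z=\bigcap_k\ker\Gamma_k$ and the operators
$$
R_k=P_Z(P_XP_Y)^{s_k}\big|_Z
$$
satisfy $0\le R_k\le I$ and $\|R_k^{r_k}-(I-\Gamma_k)\|\le\eps_k$ for all $k$.
\end{theorem}

\begin{proof}
1. Split the positive integers into consecutive finite nonempty intervals $J_1,J_2,\dots$ so that $\Gamma_l\le\Gamma_k$ whenever $l\in J_b$, $k\in J_c$ and $c\ge b+2$. This is achieved by making $J_{b+1}$ long enough once $J_1,\dots,J_b$ are chosen. List the positive integers in two ways:
\begin{align*}
&J_1,\ J_3,\ J_2,\ J_5,\ J_4,\ \dots,&&\text{each interval in increasing order;}\\
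&J_2,\ J_1,\ J_4,\ J_3,\ J_6,\ J_5,\ \dots,&&\text{each interval in decreasing order.}
\end{align*}
Two distinct numbers from the same interval, or from adjacent intervals, appear in opposite orders in the two lists. All other pairs appear in their natural order in both. Hence
\begin{equation}\label{lists}
\Gamma_l\le\Gamma_k\quad\text{whenever $l$ precedes $k$ in both lists.}
\end{equation}

Take positive integers $m_k$ with $e^{-m_k/2}\le\eps_k/2$ and put $\delta_k=\eps_k/(4m_k)$. Let $F_k$ and $F_k'$ be the sets of numbers that follow $k$ in the first and in the second list, respectively. We choose reciprocals of positive integers $\alpha_k$ along the first list, and then reciprocals of positive integers $\tau_k$ along the second list, so that
\begin{equation}\label{par}
\sum_{l\ge1}\alpha_l\le1,\qquad\sum_{l\in F_k}\alpha_l\le\delta_k\alpha_k,\qquad\sum_{l\in F_k'}\alpha_l\tau_l\le\delta_k\alpha_k\tau_k .
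\end{equation}
It suffices to start with $\alpha_1=1/2$ and, in each of the sequences $\alpha_l$ and $\alpha_l\tau_l$, to make the term listed right after the one with index $k$ at most $\delta_k/2$ times that one. Put $s_k=1/\tau_k$ and $r_k=m_k/\alpha_k$.

2. The subspaces are given by the standard dilations of Naimark and Halmos. The operator $Q=I-\sum\alpha_l\Gamma_l$ is positive. Let $X$ be the orthogonal sum of copies of $Z$ indexed by $l=0,1,2,\dots$, and identify $Z$ with its image in $X$ under the isometry
$$
u\mapsto\bigl(Q^{1/2}u,\sqrt{\alpha_1}\,\Gamma_1u,\sqrt{\alpha_2}\,\Gamma_2u,\dots\bigr).
$$
Let $T:X\to X$ multiply the $l$th coordinate by $1-\tau_l$, where $\tau_0=0$. The ambient space is $X\oplus X$, and $Y$ is the range of the isometry
$$
U:X\to X\oplus X,\qquad Uv=\bigl(T^{1/2}v,(I-T)^{1/2}v\bigr).
$$
Since $P_Y=UU^*$, we have $P_XP_Y|_X=T$. A vector $u\in Z$ lies in $Y$ if and only if it is fixed by $T$, that is, if $\Gamma_lu=0$ for all $l$. Moreover,
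\begin{equation}\label{Rk}
R_k=Q+\sum_{l\ge1}\alpha_l(1-\tau_l)^{s_k}\Gamma_l=I-\sum_{l\ge1}\alpha_l\sigma_{kl}\Gamma_l,
\end{equation}
where $\sigma_{kl}=1-(1-\tau_l)^{s_k}$. In particular, $0\le R_k\le I$.

3. We have $\sigma_{kk}\ge1/2$ and, by Bernoulli's inequality, $0\le\sigma_{kl}\le\min\{1,\tau_l/\tau_k\}$. Split the last sum in (\ref{Rk}) as $L+L'$, where $L'$ collects the terms with $l\in F_k\cup F_k'$. By (\ref{par}),
$$
\|L'\|\le\sum_{l\in F_k}\alpha_l+\sum_{l\in F_k'}\frac{\alpha_l\tau_l}{\tau_k}\le2\delta_k\alpha_k .
$$
The indices left in $L$ are $k$ and those that precede $k$ in both lists. So (\ref{lists}) gives $\frac12\alpha_k\Gamma_k\le L\le\Gamma_k$. Thus $L$ vanishes on $\ker\Gamma_k$, and its spectrum on the range of $\Gamma_k$ lies in $[\alpha_k/2,1]$. It follows that
$$
\|(I-L)^{r_k}-(I-\Gamma_k)\|\le(1-\alpha_k/2)^{r_k}\le e^{-m_k/2}\le\eps_k/2 .
$$
Both $R_k$ and $I-L$ are contractions, so
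$$
\|R_k^{r_k}-(I-L)^{r_k}\|\le r_k\|L'\|\le2m_k\delta_k=\eps_k/2 .
$$
Adding the two estimates completes the proof.
\end{proof}

\begin{theorem}\label{t4}
Let $\gamma$ be a curve in $S(H)$ that tends weakly to zero as $t\to\infty$. Then $\gamma$ is traced by a sequence of consecutive projections onto three closed subspaces of $H$ with trivial intersection. This sequence can be chosen to be at the same time a sequence of greedy residuals with respect to a complete pair of symmetric dictionaries.
\end{theorem}

\begin{proof}
1. The closed span $Z$ of $\gamma$ is separable and infinite dimensional. Fix an orthonormal basis $e_1,e_2,\dots$ of $Z$; supports will refer to this basis. We find unit vectors $p_0,p_1,\dots$ in $Z$ and times $\theta_0\le\theta_1\le\dots$ tending to infinity such that
\begin{itemize}
\item[(a)] $\max\{|p_k-\gamma(t)|:t\in[\theta_k,\theta_{k+1}]\}\to0$;
\item[(b)] each $p_k$ has finite support, and $\min\supp p_k\to\infty$;
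\item[(c)] $\sum_{k\ge1}|p_k-p_{k-1}|^2\le1/2$.
\end{itemize}
Choose $\xi_0<\xi_1<\dots$ tending to infinity so that the diameters of the sets $\gamma([\xi_j,\xi_{j+1}])$ tend to zero. Since $\gamma(\xi_j)\rightharpoonup0$, there are finitely supported unit vectors $q_j$ with $|q_j-\gamma(\xi_j)|\to0$ and $\min\supp q_j\to\infty$. Then $|q_{j+1}-q_j|\to0$. After dropping finitely many terms and renumbering, all these distances are at most $1$. The shortest arc on the sphere from $q_j$ to $q_{j+1}$ has length less than $2$; divide it into $2^{j+4}$ equal parts. Let $p_0,p_1,\dots$ be the initial points of all these parts in succession, and put $\theta_k=\xi_j$ if $p_k$ comes from the $j$th arc. Then (a)--(c) hold.

2. We may assume that $Z$ has infinite codimension in $H$. Indeed, by (b) there is an infinite set of coordinates that meets each $\supp p_k$ in at most one point. Split it into sets $\Lambda_j$ with $j$ elements, $j=1,2,\dots$, and let $F$ be the closed span of the orthonormal vectors $j^{-1/2}\sum_{s\in\Lambda_j}e_s$. If $\supp p_k$ meets $\Lambda_j$, then $|P_Fp_k|\le j^{-1/2}$; if it meets no $\Lambda_j$, then $P_Fp_k=0$. So $P_Fp_k\to0$ by (b), and $P_F\gamma(t)\to0$ by (a). For large $t$, normalizing $\gamma-P_F\gamma$ gives a weakly null curve orthogonal to $F$ that is traced by the same sequences as $\gamma$. We replace $\gamma$ by this curve and repeat step~1.

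3. Take integers $d_0<d_1<\dots$ with $\supp p_k\subset\{1,\dots,d_k\}$. Let $\Pi_k$ be the orthogonal projection of $Z$ onto the span of $e_1,\dots,e_{d_k}$, and put
$$
\Gamma_ku=\Pi_ku-\langle u,p_k\rangle p_k,\qquad k\ge1 .
$$
These are orthogonal projections. By (b), for each $l$ we have $\Gamma_l\le\Pi_l\le\Gamma_k$ for all large $k$. In particular, $\bigcap\ker\Gamma_k=\{0\}$. Apply Theorem~\ref{t3} with $\eps_k=2^{-k-2}$. By step~2, its ambient space can be placed inside $H$. We obtain subspaces $X\supset Z$ and $Y$ of $H$ with $Y\cap Z=\{0\}$.

Put $u_0=p_0$ and $u_k=R_k^{r_k}u_{k-1}$. The norms $|u_k|$ decrease to some $c\le1$, and
\begin{equation}\label{uk}
u_k=(I-\Gamma_k)u_{k-1}+\rho_k,\qquad|\rho_k|\le\eps_k .
\end{equation}
We claim that $c>0$ and $u_k-cp_k\to0$. Since $(I-\Gamma_k)p_{k-1}=\langle p_{k-1},p_k\rangle p_k$, induction in (\ref{uk}) gives $|u_k-\lambda_kp_k|\le\sum_l\eps_l=1/4$, where by (c)
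$$
\lambda_k=\prod_{l=1}^k\langle p_{l-1},p_l\rangle=\prod_{l=1}^k\Bigl(1-\frac{|p_l-p_{l-1}|^2}{2}\Bigr)\ge\frac34 .
$$
Hence $\langle u_k,p_k\rangle\ge1/2$ and $c\ge1/2$. Next, $(I-\Pi_k)\Gamma_l=0$ for $l\le k$, and $(I-\Pi_k)u_0=0$. So (\ref{uk}) yields
$$
(I-\Pi_k)u_k=(I-\Pi_k)(\rho_1+\dots+\rho_k).
$$
This tends to zero, because $\sum\rho_l$ converges in norm and $\Pi_k\to I$ pointwise. Also $\Gamma_ku_k=\Gamma_k\rho_k\to0$. Adding these two relations we get $u_k-\langle u_k,p_k\rangle p_k\to0$. As $|u_k|\to c$ and $\langle u_k,p_k\rangle>0$, the claim follows.

4. Start from $x_0=u_0/c$ and write out $R_1^{r_1},R_2^{r_2},\dots$ as products of $P_X$, $P_Y$ and $P_Z$. This gives a sequence $\{x_n\}$ of consecutive projections. Its $k$th stage runs from $u_{k-1}/c$ up to, but not including, $u_k/c$.

Every operator $0\le B\le I$ satisfies $(I-B)^2\le I-B^2$, that is,
$$
|v-Bv|^2\le|v|^2-|Bv|^2 .
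$$
A point $x_n$ of the $k$th stage is obtained from $u_{k-1}/c$ by at most three such operators: a power of $R_k$ on $Z$, a power of $P_XP_Y$ on $X$, and possibly $P_Y$. Therefore
$$
|x_n-u_{k-1}/c|\le\frac3c\bigl(|u_{k-1}|^2-|u_k|^2\bigr)^{1/2}\to0 .
$$
Put $t_n=\theta_{k-1}$ throughout the $k$th stage. By step~3 and (a), the sequence $\{x_n\}$ traces $\gamma$.

5. The symmetric dictionaries
$$
D_1=(X^\perp\cup Y^\perp)\cap S(H),\qquad D_2=Z^\perp\cap S(H)
$$
form a complete pair. Since $Z\subset X$, our product applies $P_Y$ only to points of $X$, and it applies $P_X$ only to points of $Y$. By (M2) these are greedy steps with respect to $D_1$. By (M1), $P_Z$ is the greedy step with respect to $D_2$.
\end{proof}

\begin{corollary}\label{c41}
Consider families of sets meeting only at $0$, complete families of dictionaries, and arbitrary orders. For a curve $\gamma$ in $S(H)$ the following statements are equivalent:
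\begin{itemize}
\item[(i)] $\gamma(t)$ tends weakly to zero;
\item[(ii)] $\gamma$ is traced by projections onto three, or equivalently finitely many, closed subspaces;
\item[(iii)] $\gamma$ is traced by greedy residuals for two, or equivalently finitely many, symmetric dictionaries;
\item[(iv)] $\gamma$ is traced by projections onto three closed convex sets;
\item[(v)] $\gamma$ is traced by greedy residuals for two dictionaries.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{t4}, (i) implies all the other statements. Conversely, a curve traced by a weakly null sequence is weakly null. The sequences in (ii) are weakly null by \cite{AA}, those in (iv) by \cite{DR}, and those in (v) by Corollary~\ref{c22}. For (iii) in orders without repetitions this is \cite[Corollary~4.1]{BK22}. Repetitions are removed by taking two copies of each dictionary and using them in turn.
\end{proof}

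\begin{remark}
The numbers three and two in Theorem~\ref{t4} are the smallest possible. With two subspaces, or with one symmetric dictionary, every orbit converges in norm \cite{N}, \cite{J}. One non-symmetric dictionary does not suffice either. Let $\{e_k\}$ be orthonormal, and let $\gamma$ run along quarter circles from $e_k$ to $e_{k+1}$, back to $e_k$, and again to $e_{k+1}$, for $k=1,2,\dots$ This curve is weakly null, but by Corollary~\ref{c12} no pure greedy algorithm traces it.
\end{remark}

\end{document}
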